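\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{prop}{Proposition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Rnn}{{\mathbb R}_{\ge 0}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cFicx}{{\mathcal F}_{\rm icx}}

\title{On Propagation of the Increasing Convex Order:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Sootla states that a locally Lipschitz control system with convex state and input sets propagates the increasing convex order exactly when it is monotone and has a convex vector field. The theorem also gives an infinitesimal criterion, in which we restore a hypothesis missing from the printed statement. In this paper, the theorem is proved without a comparison theorem for differential inequalities. We add one auxiliary trajectory to a convex combination of two trajectories, and observe that the weight it needs in order to dominate a further trajectory cannot become positive. Monotonicity and convexity of the flow follow together. If every state lies strictly below another one, as in an open set or the nonnegative orthant, the proof uses no Lipschitz constant, Gronwall inequality, perturbed system or approximation. The remaining convex state spaces are treated by passing to the relative interior.
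\end{abstract}

\section{Introduction}
Monotone systems (cf.~\cite{smith,angeli}) preserve an order between initial states and between inputs. If the vector field is also convex, then the state is a convex function of the initial state and the input, which makes a range of optimal control problems convex~\cite{rantzer}. Sootla~\cite{sootla} related these properties to \emph{propagation of order}, a notion from the theory of Markov processes~\cite{bergenthum}. The central result, Theorem~2 in~\cite{sootla}, identifies the systems propagating the increasing convex order with the monotone systems having a convex vector field, and characterises them by conditions of Kamke type.

The substantial part of this theorem is that the conditions on the vector field make the flow increasing and convex. Convex dependence on the initial state was studied in~\cite{sarychev,lsw,herzog,keller}. The simplest proof known to us is due to Keller-Ressel, Mayerhofer and Smirnov~\cite[Appendix~A]{keller}. They note that a convex combination of two solutions is a supersolution, and apply Volkmann's comparison theorem~\cite{volkmann}. The analytic work lies in that theorem. Its usual proof treats strict inequalities first, then uses a Lipschitz constant to build a strict perturbation, and finally removes the perturbation (cf.~\cite[\S 10]{walter}). The proof in~\cite{sootla} also perturbs the system, once for monotonicity and once more for convexity.

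Here we leave the system unchanged and vary the \emph{weights of the convex combination} instead. Convexity is valid for all weights, so no error term appears and there is nothing to estimate. One use of the Kamke conditions and one use of convexity show that a certain weight has a nonpositive derivative, and this proves the theorem.

The argument is given in Section~\ref{s:main}. It is complete as it stands whenever every state lies strictly below another one. This covers the open sets considered in~\cite{keller}, and it is tacitly required in~\cite{sootla}, where trajectories are started at $x+\mathbf 1/m$. Since the statement in~\cite{sootla} has no such restriction, we remove it in Section~\ref{s:domains}.

The weight we use is a largest ratio of coordinates. Such ratios are classical: they appear in Krasnosel'skii's uniqueness arguments for concave operators~\cite{kras} and define Thompson's metric~\cite{thompson}, whose behaviour along monotone flows is studied in~\cite{gaubert}. Our contribution is to take the ratio relative to an auxiliary trajectory, so that it replaces the comparison theorem. For linear systems, a different proof of monotonicity without perturbation is given in~\cite{mier}.

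{\it Notation.} We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if $x_i<y_i$ for all $i$. Signals are compared at each time. For $\lambda\in[0,1]$ we put $x^\lambda=\lambda x+(1-\lambda)y$ and $u^\lambda=\lambda u+(1-\lambda)v$, both for vectors and for signals. The subvector of $x$ with indices in $I$ is $x_I$, and $\mathbf 1=(1,\dots,1)^T$.

\section{Preliminaries}\label{s:prelim}
\subsubsection{Monotone Control Systems}
We study the system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad f:\cD\times\cU\to\R^n.
\end{equation}
The sets $\cD\subset\R^n$ and $\cU\subset\R^m$ are convex, as they must be for convexity of $f$ to make sense. As in~\cite{sootla}, $f$ is continuous, and on each compact subset of $\cD\times\cU$ it is Lipschitz in $x$ uniformly in $u$. Inputs and trajectories are understood as in~\cite{angeli}. An input is a measurable signal whose values on each bounded time interval lie in a compact subset of $\cU$. A trajectory is a locally absolutely continuous curve in $\cD$ satisfying~\eqref{sys} almost everywhere. The trajectory $\phi(t;x,u)$ with initial state $x\in\cD$ and input $u$ is assumed to exist for all $t\ge0$.

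\begin{defn}
The system is \emph{monotone} if $x\preceq y$ and $u\preceq v$ imply $\phi(t;x,u)\preceq\phi(t;y,v)$ for all $t\ge0$. It satisfies the \emph{Kamke conditions} if, for $x,y\in\cD$, $u,v\in\cU$ and each $i$,
\[
x\preceq y,\quad x_i=y_i,\quad u\preceq v\quad\Longrightarrow\quad f_i(x,u)\le f_i(y,v).
\]
\end{defn}

In~\cite{sootla} these two properties are used interchangeably, on the strength of~\cite{angeli}. We do not assume their equivalence; for convex $f$ it comes out of the proof. The third form used in~\cite{sootla}, quasimonotonicity, consists of the Kamke inequalities and their sums with nonnegative coefficients.

\subsubsection{Systems Propagating Orders}
Let $\cFicx$ be the class of smooth, increasing, convex functions $g:\R^n\to\R$, where increasing means that $x\preceq y$ implies $g(x)\le g(y)$. Vector-valued functions are treated componentwise.

\begin{defn}
The system \emph{propagates the $\cFicx$-order} if $g(\phi(t;x,u))$ is increasing and convex in $(x,u)$ for all $g\in\cFicx$ and $t\ge0$.
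\end{defn}

Smoothness of the composition is not required. It cannot be expected of a Lipschitz field, since the flow of $\dot x=\max(x,0)$ is $\max(x,e^tx)$.

\section{Monotonicity, Convexity and Order Propagation}\label{s:main}
\begin{thm}[Theorem~2 in~\cite{sootla}]\label{thm}
Under the assumptions of Section~\ref{s:prelim}, the following are equivalent.
\begin{enumerate}
\item For all $g\in\cFicx$, $x,y,z\in\cD$, $u,v\in\cU$ and $\lambda\in[0,1]$:
\begin{enumerate}
\item if $x\preceq y$, $u\preceq v$ and $g(x)=g(y)$, then
\[
\nabla g(x)^Tf(x,u)\le\nabla g(y)^Tf(y,v);
\]
\item if $z\preceq x^\lambda$ and $g(z)=\lambda g(x)+(1-\lambda)g(y)$, then
\begin{multline*}
\nabla g(z)^Tf(z,u^\lambda)\le\lambda\nabla g(x)^Tf(x,u)\\
+(1-\lambda)\nabla g(y)^Tf(y,v).
\end{multline*}
\end{enumerate}
\item The system propagates the $\cFicx$-order.
\item The system is monotone and each $f_i$ is convex in $(x,u)$.
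\item The Kamke conditions hold and each $f_i$ is convex in $(x,u)$.
\end{enumerate}
\end{thm}

Statements 3) and 4) are the two readings of the third statement in~\cite{sootla}. The hypothesis $z\preceq x^\lambda$ in 1b) is assumed in the proof of 2)~$\Rightarrow$~1) in~\cite{sootla}, but is missing from the statement printed there. It cannot be dropped. The system $\dot x_1=x_2$, $\dot x_2=0$ satisfies 2)--4), while for $g(x)=x_1$, $x=y=0$ and $z=(0,1)^T$ the inequality in 1b) reads $1\le0$. The printed condition is stronger than 1), so the implications starting from it are covered as well.

The theorem rests on one inequality, which we first prove under the condition
\begin{equation}\label{room}
\text{for each $a\in\cD$ there is $b\in\cD$ with $a\ll b$.}
\end{equation}

\begin{prop}\label{prop:key}
Assume statement 4) and condition~\eqref{room}. Let $x$, $y$, $z$ be trajectories with inputs $u$, $v$, $w$, and let $\lambda\in[0,1]$. If $z(0)\preceq x^\lambda(0)$ and $w\preceq u^\lambda$, then $z(t)\preceq x^\lambda(t)$ for all $t\ge0$.
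\end{prop}

\begin{IEEEproof}
The set of times at which $z\preceq x^\lambda$ is closed and contains $0$. It is therefore enough to show that with each $\tau$ it contains some interval $[\tau,\tau+\varepsilon]$.

Start a trajectory $q$ with input $u^\lambda$ at a point $q(\tau)\gg x^\lambda(\tau)$. By continuity, $q\gg x^\lambda$ and $q\gg z$ on some interval $[\tau,\tau+\varepsilon]$. On this interval define the absolutely continuous functions
\begin{equation}\label{theta}
\theta=\max_i\frac{z_i-x_i^\lambda}{q_i-x_i^\lambda},\qquad p=(1-\theta)x^\lambda+\theta q.
\end{equation}
Then $\theta<1$ and $z\preceq p$, with $z_i=p_i$ for every maximising index $i$. We know that $\theta(\tau)\le0$, and must show that $\theta\le0$ throughout.

Take an interior time at which $\theta>0$, $\dot\theta$ exists and the four trajectories satisfy~\eqref{sys}. Let $i$ be a maximising index at this time. The nonnegative function $p_i-z_i$ vanishes there, and hence so does its derivative:
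\[
\dot z_i=(1-\theta)\dot x_i^\lambda+\theta\dot q_i+\dot\theta\,(q_i-x_i^\lambda).
\]
The pair $(p,u^\lambda)$ is the convex combination of $(x,u)$, $(y,v)$ and $(q,u^\lambda)$ with weights $(1-\theta)\lambda$, $(1-\theta)(1-\lambda)$ and $\theta$. The Kamke conditions and convexity thus give
\[
\dot z_i=f_i(z,w)\le f_i(p,u^\lambda)\le(1-\theta)\dot x_i^\lambda+\theta\dot q_i.
\]
Comparing the two displays, we get $\dot\theta\le0$ almost everywhere on $\{\theta>0\}$. If $\theta(t)$ were positive, integration from the last zero of $\theta$ before $t$ would give $\theta(t)\le0$. Hence $\theta\le0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
4) $\Rightarrow$ 2), 3). Apply Proposition~\ref{prop:key}, or Proposition~\ref{prop:dom} below if~\eqref{room} fails. The case $\lambda=1$ says that $\phi(t;\cdot,\cdot)$ is increasing, which gives 3). The case $z(0)=x^\lambda(0)$, $w=u^\lambda$ says that its components are convex. Both properties pass to $g\circ\phi(t;\cdot,\cdot)$ when $g$ is increasing and convex.

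2) $\Rightarrow$ 1). Use constant inputs and write $G_t=g\circ\phi(t;\cdot,\cdot)$. Since $G_t$ is increasing and convex, the hypotheses of 1a) and 1b) give, respectively,
\begin{align*}
G_t(x,u)&\le G_t(y,v),\\
G_t(z,u^\lambda)&\le\lambda G_t(x,u)+(1-\lambda)G_t(y,v),
\end{align*}
with equality at $t=0$. Taking right derivatives at $t=0$ yields 1a) and 1b).

1) $\Rightarrow$ 4). Take $g(x)=x_i$, and take $z=x^\lambda$ in 1b).

3) $\Rightarrow$ 4). The derivation of 1a) above, with $g(x)=x_i$, uses only monotonicity and gives the Kamke conditions.
\end{IEEEproof}

The routine steps here (composition with $g$, differentiation at $t=0$ and testing on coordinates) are those of~\cite{sootla}; see also~\cite[Section~1]{keller}. The difference lies in Proposition~\ref{prop:key}. The shortest way we know to write out the argument of~\cite{keller} for the orthant order is to put $\delta=\max_i(z_i-x_i^\lambda)$ and compare $z$ with $x^\lambda+\delta\mathbf 1$. This leaves the error term
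\[
f_i(x^\lambda+\delta\mathbf 1,u^\lambda)-f_i(x^\lambda,u^\lambda).
\]
One must then confine states and inputs to compact sets, bound the error by a multiple of $\delta$, and apply Gronwall's inequality. Moving from $x^\lambda$ towards the trajectory $q$, rather than in the fixed direction $\mathbf 1$, removes the error term and these three steps. In fact, apart from statement 4) and~\eqref{room}, the proof of Proposition~\ref{prop:key} uses only the existence of trajectories.

\begin{exmp}
On $\cD=\Rnn^2$, $\cU=\Rnn$ consider
\[
\dot x_1=-\sqrt{x_1}+x_2+u,\qquad \dot x_2=x_1-\sqrt{x_2}.
\]
The field is convex and satisfies the Kamke conditions. It is not Lipschitz at the boundary, so the comparison theorem used in~\cite{keller} does not apply there. Trajectories exist for all $t\ge0$. Indeed, replacing each $x_i$ on the right by $\max(x_i,0)$ gives a continuous field of linear growth on $\R^2$, for which $\dot x_i\ge0$ whenever $x_i<0$. The proof of Proposition~\ref{prop:key} applies unchanged. It shows that trajectories are unique (take $\lambda=1$) and that the flow is increasing and convex.
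\end{exmp}

\section{Remarks on General Convex State Spaces}\label{s:domains}
This section is needed only if~\eqref{room} fails, as it does for a closed box. The Lipschitz assumption can then no longer be omitted. On $\cD=(-\infty,0]$ the equation $\dot x=-\sqrt{-x}$ has a convex field, but both $0$ and $-t^2/4$ are trajectories starting at the origin.

We use two textbook facts. First, $\phi(t;\cdot,u)$ is continuous and injective, by continuous dependence and backward uniqueness for locally Lipschitz equations. (The Lipschitz bound on compact subsets of $\cD$ gives one near each point of $\cD$, as is seen by testing it on convergent sequences.) Second, a continuous injection from an open subset of $\R^d$ into $\R^d$ has an open image~\cite[Theorem~2B.3]{hatcher}. The passage to the interior below follows~\cite[Section~3]{angeli}.

\begin{prop}\label{prop:dom}
Under the assumptions of Section~\ref{s:prelim}, Proposition~\ref{prop:key} holds without condition~\eqref{room}.
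\end{prop}

\begin{IEEEproof}
By the two facts, applied in the affine hull of $\cD$, the relative interior of $\cD$ is forward invariant. Fix a point $c$ in it, and replace each of the three initial states $a$ by $(1-s)a+sc$, where $0<s<1$. The new states lie in the relative interior and still satisfy $z(0)\preceq x^\lambda(0)$. The conclusion passes to the limit $s\to0$, so we may assume that $\cD$ is relatively open. If $\cD$ has an interior point, it is now open, \eqref{room} holds, and we are done.

It remains to treat sets $\cD$ of lower dimension. Let $V$ be the subspace parallel to $\cD$. The field $f$ takes values in $V$, because trajectories stay in $\cD$. In the cone $C=V\cap\Rnn^n$ choose a vector $k$ with maximal support $J$, and let $I$ be the complement of $J$. Every vector of $C$ vanishes on $I$. We show that the coordinates in $I$ can be ignored.

The vector $\lambda f(x,u)+(1-\lambda)f(y,v)-f(x^\lambda,u^\lambda)$ lies in $C$ for all arguments and all $\lambda\in[0,1]$. Hence $f_I$ is affine, say $f_I(x,u)=Ax+Bu+d$. If $x\preceq y$ and $u\preceq v$, then $y-x\in C$, and the Kamke conditions give $y-x+h(f(y,v)-f(x,u))\in C$ for small $h>0$. Therefore
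\begin{equation}\label{flat}
f_I(x,u)=f_I(y,v)\quad\text{whenever } x\preceq y,\ u\preceq v.
\end{equation}
In particular, $A$ vanishes on $C$. If $e\in V$ and $e_I=0$, then $e+Mk\in C$ for large $M$, so $Ae=0$. Thus there is a matrix $\tilde A$ with $Ae=\tilde Ae_I$ for all $e\in V$.

In the proof of Proposition~\ref{prop:key}, now take $q(\tau)=x^\lambda(\tau)+hk\in\cD$ with a small $h>0$. Since $f_I$ is affine and satisfies~\eqref{flat}, both $e=z-x^\lambda$ and $e=q-x^\lambda$ solve $\dot e_I=\tilde Ae_I$ with $e_I(\tau)=0$. Hence $z_I=x_I^\lambda=q_I$ from time $\tau$ on. If $J$ is empty, this is the claim. Otherwise that proof applies with the strict inequalities and the maximum in~\eqref{theta} restricted to $J$.
\end{IEEEproof}

\section{Conclusion and Discussion}
The characterisation of systems propagating the $\cFicx$-order reduces to the sign of the derivative of a single weight. Under condition~\eqref{room} no estimate is involved, and the Lipschitz assumption is used only to reach the other convex state spaces. The result for the increasing concave order follows by applying Theorem~\ref{thm} to the field $-f(-x,-u)$.

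The method relies on convexity of $f$ and on the orthant order. We make no claim about the general cones allowed in~\cite{keller}. Nor do we reprove the companion results of~\cite{sootla} on the increasing and the increasing directionally convex orders, where $f$ need not be convex; neither of them is used above.

\end{document}
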